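# Convergence and Failure of Feasible Descent Methods for Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded closed convex subset of a reflexive Banach space, the Frank-Wolfe method with vanishing, nonsummable stepsizes solves every weakly continuous pseudomonotone variational inequality if and only if the set has dimension at most two. Among reflexive, smooth and strictly convex spaces of dimension at least three, Fukushima's method with small constant stepsizes solves every solvable pseudo-cocoercive equation only in Hilbert spaces. We also show that an affine pseudomonotone operator is monotone after division by a power of an affine function, wherever that function is positive. If its linear part is compact, the Frank-Wolfe method above converges in any dimension.

**Keywords:** Banach spaces, variational inequalities, pseudomonotone operators, Frank-Wolfe algorithm, global convergence

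## 1. Introduction

Throughout, $X$ is a real reflexive Banach space, $C$ is a nonempty closed convex subset of $X$, and $F:C\to X^*$ is continuous. We write $S$ for the set of points $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$

Zhu and Marcotte [16] studied the iteration

$$x^{k+1}=x^k+t_k(y^k-x^k),\qquad y^k\in Y(x^k), \tag{2}$$

under the assumption that some merit function $\phi$ satisfies the descent condition

$$\phi'(x;y-x)\le-\phi(x),\qquad y\in Y(x). \tag{3}$$

Their first instance is the LP-based, or Frank-Wolfe, method. Here $C$ is bounded and

$$Y(x)=\arg\min_{y\in C}\langle F(x),y\rangle,\qquad \phi(x)=\max_{y\in C}\langle F(x),x-y\rangle. \tag{4}$$

Their second is Fukushima's method [6], in which $Y(x)$ minimizes $\langle F(x),y\rangle+\|y-x\|^2/2\alpha$ over $C$. From now on $\phi$ denotes the gap function in (4).

For these two methods, (3) is derived in [16] from monotonicity. Yet the mapping $Y$ in (4) is unchanged when $F$ is multiplied by a positive function, an operation that destroys monotonicity and preserves pseudomonotonicity. Pseudomonotone operators also appear in [16], in connection with finite convergence and with pseudoconvex minimization. This suggests the question that we address: *on which sets, and in which spaces, do the two methods tolerate pseudomonotone operators?*

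In finite dimension the monotone case is well understood. Hough [11] proved that the LP-based method converges for monotone $C^1$ operators on compact convex sets, which settled a conjecture of Hammond [8]. See also [7, 10] for population games and Harks [9] for rates on polytopes. For pseudomonotone operators, convergence is known for Hilbert space projection methods with small parameters, under cocoercivity or strong pseudomonotonicity conditions [5, 14]. We know of no result that answers the question above.

We obtain three results.

- With vanishing, nonsummable stepsizes, the LP-based method converges for all continuous pseudomonotone operators if $\dim C\le2$. On *every* bounded $C$ of larger dimension it fails for some smooth pseudomonotone operator, which can be taken strongly pseudomonotone if $X$ is a Hilbert space.
- In *every* smooth, strictly convex, non-Hilbert space $X$ of dimension at least three, Fukushima's method with $C=X$ fails for some smooth pseudo-cocoercive operator. With small constant stepsizes this cannot happen in a Hilbert space.
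- Affine pseudomonotone operators are monotone up to an explicit type of scalar factor. If the linear part is compact, the LP-based method with vanishing, nonsummable stepsizes converges in any dimension.

The failures occur from an open set of starting points, for all stepsize sequences that stay below a threshold depending on the problem. This covers small constant steps and $t_k=1/(k+k_0)$ with $k_0$ large. We make no claim of failure for schedules that begin with large steps.

We use the following terminology.

*Definition 1.* $F$ is pseudomonotone on $C$ if, for all $x,y\in C$,
$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0 .$$
It is strongly pseudomonotone, respectively pseudo-cocoercive, with modulus $\beta>0$ if the last $0$ can be replaced by $\beta\|y-x\|^2$, respectively by $\beta\|F(y)-F(x)\|^2$.

*Definition 2.* $F$ is weakly continuous if it maps weakly convergent sequences to norm convergent sequences.

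*Definition 3.* Stepsizes $t_k\in(0,1]$ obey the vanishing rule if $t_k\to0$ and $\sum t_k=\infty$. This includes the open loop rule of [16].

*Definition 4.* A trajectory is a Lipschitz curve $x:\mathbb R\to C$ such that $x+\dot x\in Y(x)$ almost everywhere, with $Y$ given by (4).

We shall often use the *envelope rule*: if $f\ge g$, $f(t)=g(t)$, and both functions are differentiable at $t$, then $\dot f(t)=\dot g(t)$. Two further tools are standard. The first is a form of the differential criterion of [13]. The second is the limiting argument of [1, 11], written for the weak topology.

**LEMMA 1** *Let $F$ be $C^1$ on a convex subset $D$ of a Hilbert space. Suppose that, for some $\kappa>0$, all $x\in D$ and all unit vectors $h$,*
$$|\langle F(x),h\rangle|\le\kappa\ \Rightarrow\ \langle F'(x)h,h\rangle\ge\kappa. \tag{5}$$
*If $s\ge 0$, $x,x+sh\in D$ and $\langle F(x),h\rangle\ge0$, then $\langle F(x+sh),h\rangle\ge\kappa\min\{s,1\}$. In particular, $F$ is strongly pseudomonotone on $D$ if $D$ is bounded.*

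**Proof:** The function $s\mapsto\langle F(x+sh),h\rangle$ starts nonnegative and has derivative at least $\kappa$ whenever its value lies in $[-\kappa,\kappa]$. ■

**LEMMA 2** *Let $C$ be bounded and $F$ weakly continuous. If all trajectories lie in $S$, then the LP-based method under the vanishing rule satisfies $\phi(x^k)\to0$, and all its weak cluster points belong to $S$.*

**Proof:** The function $\phi$ is weakly sequentially continuous, so it suffices to show that each weak limit $\bar x$ of a subsequence $x^{k_j}$ lies on a trajectory. Interpolate the iterates linearly, allotting time $t_k$ to step $k$, and shift time so that $x^{k_j}$ is reached at time $0$. Along a subsequence, the derivatives converge weakly in $L^2$ on bounded intervals. The curves then converge weakly, at each time, to a Lipschitz curve $x$ with $x(0)=\bar x$.

Let $x_j(t)$ and $y_j(t)$ be the points $x^k$ and $y^k$ of the step in progress. Then $F(x_j)\to F(x)$ strongly and $y_j\to x+\dot x$ weakly in $L^2$, and $x+\dot x\in C$ almost everywhere. Integrating the identity $\langle F(x_j),y_j\rangle=\min_C\langle F(x_j),\cdot\rangle$ and passing to the limit gives $x+\dot x\in Y(x)$ almost everywhere. ■

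## 2. Convergence analysis in dimensions two and three

We begin with the plane. The gap function need not decrease there, and we replace it by two support functions, one for each sense of rotation around a solution.

**THEOREM 1** *Let $C$ be bounded, of dimension at most two, and let $F$ be continuous and pseudomonotone on $C$. Then the LP-based method under the vanishing rule satisfies $\phi(x^k)\to0$, for any starting point and any choice of the minimizers $y^k$.*

**Proof:** We may assume that $X=\mathbb R^2$, identified with $\mathbb C$. The set $S$ is nonempty and compact. In view of Lemma 2, suppose that some trajectory has $x(0)\notin S$. Let $(-T,0]$, $T\le\infty$, be the maximal interval on which it avoids $S$.

Place the origin at a point of $S$. If $x(t)$ has a cluster point in $S$ as $t\downarrow-T$, choose that point. Pseudomonotonicity gives $\langle F(x),x\rangle\ge0$ on $C$. On $(-T,0]$, write $x=e^{\varrho+i\theta}$ with $\theta$ continuous.

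*Step 1.* Let $J\subset(-T,0]$ be an interval on which $\theta$ is bounded and $x$ stays at a positive distance from $S$. On $J$ we have
$$a\dot\varrho+b\dot\theta=-\phi(x)\le-c<0,\qquad a=\langle F(x),x\rangle\ge0,\quad b=\langle F(x),ix\rangle .$$
The curve $(\theta,\varrho)$ has bounded speed and stays in a compact set. Approximate $a,b$ on that set by smooth functions $\tilde a>0,\tilde b$ of $(\theta,\varrho)\in\mathbb R^2$, constant outside a larger compact set, so that $\tilde a\dot\varrho+\tilde b\dot\theta\le-c/2$.

Let $I(\theta,\varrho)$ be the value at $0$ of the solution of $d\varrho/d\theta=-\tilde b/\tilde a$ through $(\theta,\varrho)$. Then $I_\varrho>0$ and $dI=(I_\varrho/\tilde a)(\tilde a\,d\varrho+\tilde b\,d\theta)$. Hence $I$ decreases along $J$ at a rate bounded away from zero, and $J$ is bounded. Applying this to compact intervals, we also obtain
$$t_1<t_2,\quad\theta(t_1)=\theta(t_2)\quad\Rightarrow\quad|x(t_2)|<|x(t_1)|. \tag{6}$$

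*Step 2.* Set $V_\pm(x)=\max_{v\in C}\pm\det(x,v)\ge0$. We claim that $\dot V_+\le-V_+$ at almost every time at which $\dot\theta\ge0$.

Put $u=F(x)$ and $y=x+\dot x$, so that $\det(x,y)\ge0$ and $\langle u,y\rangle\le0$. For each maximizer $v$ in $V_+(x)$, the envelope rule gives $\dot V_+=\det(y,v)-V_+$. The identity $\det(y,v)x=\det(x,v)y-\det(x,y)v$ and the minimality of $y$ give
$$\det(y,v)\langle u,x\rangle\le\big(\det(x,v)-\det(x,y)\big)\langle u,y\rangle\le0 .$$
This proves the claim if $\langle u,x\rangle>0$. If $\langle u,x\rangle=0$, then $\langle u,y\rangle=-\phi(x)<0$, so $u$ is a negative multiple of $ix$. We may then take $v=y$.

*Step 3.* Let $t_1<t_2$ with $\theta(t_1)\le\theta(t_2)$, and let $t_3$ be the first time in $[t_1,t_2]$ at which $\theta$ equals $\theta(t_2)$. Let $E$ be the closed set of $t\in[t_1,t_3]$ with $\theta(t)=\max_{[t_1,t]}\theta$.

Almost everywhere on $E$ we have $\dot\theta\ge0$. The angle takes equal values at the two ends of each component of $[t_1,t_2]\setminus E$. By (6) and homogeneity, the increment of $V_+$ across such a component is nonpositive. Therefore
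$$V_+(x(t_2))\le V_+(x(t_1))-\int_EV_+(x(t))\,dt,\qquad\int_E\dot\theta\,dt=\theta(t_2)-\theta(t_1). \tag{7}$$
The symmetric statement holds for $V_-$ when $\theta(t_1)\ge\theta(t_2)$.

*Step 4.* Suppose first that $x(t_1)\to0$ along a sequence $t_1\downarrow-T$. By (7), each point $x(t_2)$ satisfies $V_+=0$ or $V_-=0$. It thus lies on the boundary of the closed cone generated by $C$, which consists of at most two rays. So $\theta$ is constant, and $|x|$ decreases by (6). This contradicts $x(t_1)\to0$.

Otherwise $T=\infty$ and the trajectory stays at a positive distance from $S$ on $(-\infty,0]$. By Step 1, $\theta$ is unbounded, so $0$ is an interior point of $C$. Then $V_\pm$ are bounded below by a positive constant along the trajectory, and $\dot\theta$ is bounded. Take $t_2=0$ and let $|\theta(t_1)|\to\infty$. The measure of $E$ tends to infinity, which contradicts (7). ■

In dimension three, the obstruction to convergence is the following configuration.

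*Definition 5.* Let $K\subset\mathbb R^3$ be a convex body with $0$ in its interior. Linear functionals $u^-,u^0,u^+$ form a twisted triple for $K$ if:

- (a) $u^0$ is a combination of $u^-$ and $u^+$ with positive coefficients;
- (b) they have unique maximizers $y^-,y^0,y^+$ over $K$, and these are linearly independent;
- (c) $\langle u^+,y^-\rangle>0$ and $\langle u^-,y^+\rangle>0$.

The next theorem is stated for a recursion that contains both of our methods. Its operator makes the iterates revolve in a plane. In a small sector, a fine corrugation makes the minimizer alternate between $y^-$ and $y^+$ instead of staying near $y^0$. By (b), this pushes the iterates outward. By (c), the corrugation is compatible with pseudomonotonicity.

**THEOREM 2** *Suppose that $K$ has a twisted triple. There are a Lipschitz, $C^\infty$, strongly pseudomonotone operator $G$ on $\mathbb R^3$ satisfying $G(0)=0$ and (5), a nonempty open set $\Omega$, and numbers $\delta,c_0\in(0,1)$ with the following property. Let $\lambda\in[0,\delta]$ and $\xi^0\in\Omega$, and suppose that for all $k$*
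$$\begin{gathered}\xi^{k+1}=(1-\lambda s_k)\xi^k+s_ky^k,\qquad0\le s_k\le\delta(1+|\xi^k|),\qquad\lambda s_k\le\delta,\\ y^k\in K,\qquad\langle G(\xi^k),y^k\rangle\le\min_{y\in K}\langle G(\xi^k),y\rangle+\delta .\end{gathered} \tag{8}$$
*Then $|\xi^k|\ge c_0$ for all $k$.*

**Proof:** We view $G$ as a map into the dual space, so that linear changes of coordinates affect only the constants.

*Step 1: coordinates.* Let $y$ maximize over $K$ a nonzero nonnegative combination of $u^-$ and $u^+$. Comparing $y$ with $y^-$ and with $y^+$ gives
$$\langle u^+,y\rangle\ge\langle u^+,y^-\rangle>0,\qquad\langle u^-,y\rangle\ge\langle u^-,y^+\rangle>0. \tag{9}$$
We may therefore rescale the functionals and choose coordinates in which
$$y^0=(0,1,0),\qquad u^\pm=(0,1,\pm1),\qquad u^0=(0,1,\sigma),\quad|\sigma|<1 .$$
From $\langle u^\pm,y^\pm-y^0\rangle>0>\langle u^0,y^\pm-y^0\rangle$ we get $y_3^+>0>y_3^-$. The segment $[y^-,y^+]$ thus meets the plane $y_3=0$ at a point $\bar y$. By (b), $\bar y_1\ne0$. We orient the first axis so that $\bar y_1>0$.

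For some $c>0$, every maximizer $y$ of $y_2-Hy_3$ over $K$ has the following properties:

- (P1) if $|H|\le1$, then $y_2-|y_3|\ge c$;
- (P2) if $\pm H\ge1$, then $\pm y_3\le-c$;
- (P3) if $H=\pm1$, then $y=y^\mp$.

Here (P1) is (9), and (P2) follows by comparing $y$ with $y^\mp$. Fix $p<1$ such that $|y_3|<p\,y_2$ for all the maximizers in (P1), which form a compact set.

Write $\xi=(w,z)$ with $w=re^{i\theta}\in\mathbb C$, and let $y_w=y_1+iy_2$. Set
$$K_0=\{v\in\mathbb C:(v,0)\in K\},\qquad N(w)=\max_{v\in K_0}\langle iw,v\rangle .$$
For $w=1$ the unique maximizer is $v=i$. Hence $N(1)=1$, and $N$ is differentiable at $1$ with gradient $(1,0)$.

Let $B(0,R_0)\subset K\subset B(0,R)$ and $M=32R\max\{1,1/R_0\}$. Let $Q$ be the square $|w_1-1|<\rho$, $|w_2|<\rho$, and let $Q'$ be the concentric open square of twice the size. The number $\rho$ is small, depends only on the data chosen so far, and satisfies $p<(1-\rho)^2$.

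*Step 2: the operator.* Let $\eta>0$ be small and $0<\ell\le\eta$. Choose smooth functions as follows:

- $\tau$ is odd, nondecreasing and equal to $1$ on $[1,\infty)$;
- $g$ is odd, $g'>0$, $g(1)\le\eta$, and $g(Z)=Z-1$ for $Z\ge2$;
- $\gamma$ is the mollification at scale $\eta$ of the sawtooth $p\operatorname{dist}(\cdot,\mathbb Z)$;
- $\chi$ has values in $[0,1]$ and compact support in $Q$, and equals $1$ at the points of $Q$ at distance at least $\eta$ from $\partial Q$.

Put $Z=z/\ell$ and, on $Q'$, $\Theta=(\theta-\eta\log r)/\ell$ with $|\theta|<\pi$. Define
$$G(w,z)=\big((\eta-i)w,\ H\big),\qquad H=(1-\chi(w))Z+\chi(w)\Big[\tau\Big(\frac{Z-\gamma(\Theta)}\eta\Big)+g(Z)\Big].$$
We have $|H-Z|\le4$, and $H=Z$ unless $w\in Q$ and $|Z|\le2$. Moreover
$$|Z|\le1\Rightarrow|H|\le1+\eta,\qquad\pm Z\ge1\Rightarrow\pm H\ge1. \tag{10}$$

Let $w\in Q$ and let $h=(h_w,h_z)$ satisfy $\langle G,h\rangle=0$. This equation reads $\ell\,d\Theta[h]=Hh_z/r^2$. Consequently
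$$\langle G'h,h\rangle\ge\eta|h_w|^2-4\|\nabla\chi\|_\infty|h_w||h_z|+\frac{h_z^2}\ell\Big[1-\chi+\chi g'+\frac{\chi\tau'}\eta\Big(1-\frac{\gamma'H}{r^2}\Big)\Big].$$
Where $\tau'\ne0$ we have $|Z|\le1$, hence $|\gamma'H|\le p(1+\eta)\le r^2$ for small $\eta$. The bracket is thus at least $\min\{1,\inf g'\}>0$. We fix $\ell=\ell(\eta)$ so small that the right-hand side is at least $\eta|h|^2/2$.

Outside a compact set, $G$ equals the linear map $((\eta-i)w,z/\ell)$, which is strongly monotone with modulus $\eta$. By compactness, (5) holds on $\mathbb R^3$ for some $\kappa$. If $|h|=1$ and $\langle G(\xi),h\rangle\ge0$, then Lemma 1 and the bound $|H-Z|\le4$ give
$$\langle G(\xi+sh),h\rangle\ge\max\{\kappa\min\{s,1\},\ \eta s-8\}\qquad(s\ge0).$$
Hence $G$ is strongly pseudomonotone. It is clearly Lipschitz, and $G(0)=0$.

We take $\delta=\delta(\eta)$ with $\delta\le\eta\ell$ and $\delta\operatorname{Lip}(G)\le\eta$, and set
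$$\Omega=\{N(w)>1,\ |z|<M\ell r\}.$$
We shall prove that, for small $\eta$, every sequence (8) starting in $\Omega$ satisfies $N(w^k)>N_0:=1-\rho/4$ for all $k$. Since $N(w)\le R|w|$, this gives the theorem.

*Step 3: an invariant cone.* Suppose that $\xi^k=(w,z)$ satisfies $N(w)\ge1/2$ and $|z|\le M\ell r$. We show that $\xi^{k+1}$ satisfies the second inequality too.

We have $r\ge1/(2R)$, so the step has length $O(\delta r)$, which is small compared with $\ell r$. This settles the case $|z|\le M\ell r/2$. Otherwise let, say, $z>M\ell r/2$. Then $z^{k+1}>0$ and $H\ge Mr/2-4\ge Mr/4$. Comparing $y^k$ with $(0,0,-R_0)$ in (8) yields
$$y_3^k\le-R_0+(2rR+\delta)/H\le-R_0/2 .$$
Therefore, for small $\eta$,
$$z^{k+1}-M\ell r^{k+1}\le(1-\lambda s_k)(z-M\ell r)+s_k(y_3^k+M\ell R)\le0 .$$

*Step 4: a limit curve.* Suppose that the assertion fails for a sequence $\eta\to0$. Interpolate each offending sequence linearly, allotting time $s_k$ to step $k$. Stop at the first time at which $N=N_0$, and call that time $0$. We obtain curves $\xi_\eta=(w_\eta,z_\eta)$ on intervals $[-T_\eta,0]$.

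By Step 3, $|Z|\le2Mr$ along these curves. Their end points are bounded and their speed is at most $R+O(\delta)(1+|\xi_\eta|)$, so they are uniformly Lipschitz on bounded time intervals. Along a subsequence, $T_\eta\to T\in(0,\infty]$ and $\xi_\eta\to(w,0)$ locally uniformly on $(-T,0]$, with weak convergence of the derivatives. We have
$$N(w(t))\ge N_0=N(w(0)),\qquad\text{and}\qquad N(w(-T+))\ge1\ \text{ if }T<\infty. \tag{11}$$

On bounded intervals, $\dot\xi_\eta=y_\eta+O(\eta)$. Here $y_\eta(t)\in K$ maximizes $\langle iw_\eta,y_w\rangle-Hy_3$ up to $O(\eta)$, with $H$ evaluated at $\xi_\eta(t)$. We examine $w$ on a compact time interval $J$ in three situations.

(i) *$w(J)$ misses $\overline Q$.* Then $H=Z$ for small $\eta$. Comparison with the points of $K_0$ gives
$$\langle iw_\eta,(y_\eta)_w\rangle-Z(y_\eta)_3\ge N(w_\eta)-O(\eta).$$
The integral of $Z(y_\eta)_3$ over $J$ is the increment of $\ell Z^2/2$ plus $O(\eta)$, and so tends to $0$. Thus $\int_J\langle iw,\dot w\rangle\ge\int_JN(w)$. Since $\dot w\in K_0$, we get $\langle iw,\dot w\rangle=N(w)$ almost everywhere. It follows that $\dot\theta=N/r^2$ and, by the envelope rule, that $\frac d{dt}N(w)=\langle i\dot w,\dot w\rangle=0$.

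(ii) *$w(J)\subset Q'$.* Here $|H|\le4M+4$. By compactness, if $\rho$ and $\eta$ are small, (P1) and (P2) hold for $y_\eta$ with a smaller $c$, and (P1) holds for $|H|\le1+\eta$.

By (10) and (P2), $|Z|$ decreases at a speed of order $1/\ell$ whenever $|Z|\ge1$. Hence $|Z|\le1$ on $J$, apart from an initial interval of length $O(\ell)$. Now $\ell\dot\Theta=(y_\eta)_2+O(\rho+\eta)$. So (10) and (P1) provide constants $c'>0$ and $p'<p$, independent of $\eta$, such that
$$(\dot w_\eta)_2\ge c',\qquad\ell\dot\Theta\ge c',\qquad|\dot Z|\le p'\dot\Theta. \tag{12}$$
In the limit, $\dot w_2\ge c'$ and $\dot\theta\ge c'$. In particular, $w$ spends no time on the horizontal sides of $Q$.

(iii) *$w(J)\subset Q$.* Then $\chi=1$ along $\xi_\eta$ for small $\eta$, and (12) lets us use $\Theta$ as a parameter. On each interval where $\gamma'=p$ or $\gamma'=-p$, the function $Z-\gamma(\Theta)$ is monotone, with slope at least $p-p'$ in absolute value. Therefore, in each period of $\gamma$, the inequality $|Z-\gamma(\Theta)|\le\eta$ holds on a set of $\Theta$ of measure $O(\eta)$. There are $O(1/\ell)$ periods and $\dot\Theta\ge c'/\ell$, so it holds during a total time $O(\eta)$.

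Outside these times and the initial interval, $H=\pm1+O(\eta)$. By (P3) and compactness, $y_\eta$ is then within $\epsilon$ of $y^-$ or $y^+$, where $\epsilon\to0$ with $\rho$. The weak limit $(\dot w,0)$ lies within $\epsilon$ of the segment $[y^-,y^+]$, hence within $O(\epsilon)$ of $\bar y$. The subgradients of $N$ on $Q$ tend to $(1,0)$ with $\rho$. For small $\rho$ we conclude that
$$\frac d{dt}N(w)\ge\bar y_1/2>0 .$$

*Step 5: conclusion.* On the vertical sides of $Q$ we have $N=1\pm\rho+o(\rho)$, so these sides miss the band $N_0\le N<1$. By (i)–(iii), while $w$ is in this band, $N(w)$ is nondecreasing and $\dot\theta$ is bounded below by a positive constant.

Going backward from time $0$, (11) now forces $N(w)\equiv N_0$ and $T=\infty$. The curve $w$ therefore goes around the level curve $N=N_0$. It passes through the point $N_0\in Q$, where $N(w)$ increases strictly by (iii). This is a contradiction. ■

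## 3. Application to the descent methods

We now look for twisted triples. For the LP-based method we are free to choose the position of the solution, and a triple always exists. For Fukushima's method the body is an image of the unit ball, and the existence of a triple depends on the norm.

### 3.1. The LP-based method

**LEMMA 3** *Every convex body $K\subset\mathbb R^3$ has an interior point $o$ such that $K-o$ has a twisted triple.*

**Proof:** We may assume that $B(0,2R_0)\subset K\subset B(0,R)$. The support function of $K$ is differentiable almost everywhere, so almost every functional has a unique maximizer. Fix one such functional, with maximizer $y^0$. In the plane $\Pi=\{u:\langle u,y^0\rangle=1\}$, the functionals maximized at $y^0$ form a compact convex set $W$. Let $\epsilon=R_0/(4R^2)$.

There are a point $u^0\in W$ with unique maximizer $y^0$ and a nonempty open set of lines of $\Pi$ through $u^0$ that cut $W$ in segments shorter than $\epsilon$. If $W$ has empty interior in $\Pi$, take the given functional, normalized. Otherwise take an interior point of $W$ close to an exposed point of $W$, and lines nearly parallel to an exposing line.

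By homogeneity and Fubini's theorem, on one of these lines almost every functional has a unique maximizer. Choose two such functionals $u^\pm\notin W$, on opposite sides of $u^0$, with $|u^+-u^-|<\epsilon$. Their maximizers $y^\pm$ differ from $y^0$. They also differ from each other, since a common maximizer would maximize $u^0$.

Three distinct extreme points are not collinear. Choose $o\in B(0,R_0)$ outside their plane. Then (a) and (b) hold for $K-o$. Finally $|u^\mp|\ge1/R$, whence
$$\langle u^\pm,y^\mp-o\rangle\ge R_0|u^\mp|-2R\epsilon>0 .$$ ■

**THEOREM 3** *Let $C$ be bounded, of dimension at least three (possibly infinite). There are a Lipschitz $C^\infty$ operator $F$, a nonempty relatively open set $U\subset C$ and numbers $\bar t,c>0$ such that $\phi(x^k)\ge c$ for all $k$, whenever (2) is run with*
$$x^0\in U,\qquad0\le t_k\le\bar t,\qquad y^k\in C,\qquad\langle F(x^k),y^k\rangle\le\min_{y\in C}\langle F(x^k),y\rangle+\bar t. \tag{13}$$
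*The operator can be chosen to satisfy any one of the following:*

- *(i) $F$ is weakly continuous and pseudo-cocoercive;*
- *(ii) if $X$ is a Hilbert space, $F$ is strongly pseudomonotone on $C$;*
- *(iii) if $C$ is the Euclidean unit ball of $\mathbb R^n$, $n\ge4$, $F$ is strongly pseudomonotone and has no zero on $C$. In that case $Y$ is single-valued, and $Y$ and $\phi$ are $C^\infty$.*

**Proof:** Choose a bounded linear map $\pi:X\to\mathbb R^3$ such that the compact convex set $K=\pi(C)$ has nonempty interior. By Lemma 3, we may translate $C$ so that $0\in C$ and $K$ has a twisted triple. Take $G,\Omega,\delta,c_0$ from Theorem 2, and let $\beta$ be the modulus of $G$. Choose $\lambda\in(0,\delta]$ such that $\lambda\Omega$ meets $K$, and put
$$U=\{x\in C:\pi x\in\lambda\Omega\},\qquad\bar t=\lambda\delta/2 .$$

(i) Let $F(x)=\pi^*G(\pi x/\lambda)$. This operator is weakly continuous. It is pseudo-cocoercive because $G$ is Lipschitz and strongly pseudomonotone. Under (13), the points $\xi^k=\pi x^k/\lambda$ satisfy (8), with $s_k=t_k/\lambda$ and with $\pi y^k$ in place of $y^k$. Hence
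$$\phi(x^k)\ge\langle F(x^k),x^k\rangle=\lambda\langle G(\xi^k),\xi^k\rangle\ge\lambda\beta c_0^2 .$$

(ii) Fix $a\in\ker\pi$ and let $F(x)=\pi^*G(\pi x/\lambda)+\epsilon(x-a)$. For small $\epsilon>0$, the new term changes the oracle error by at most $\delta/2$ and the lower bound on $\phi$ by $O(\epsilon)$. The conclusion thus persists.

Since $G$ is Lipschitz and satisfies (5), there is a constant $L$ such that
$$\langle G'(\xi)d,d\rangle\ge-L\langle G(\xi),d\rangle^2\qquad\forall\,\xi,d\in\mathbb R^3 .$$
Let $x$ belong to the bounded set $D=\operatorname{conv}(C\cup\{a\})$, and let $h$ be a unit vector with $|\langle F(x),h\rangle|\le\epsilon/2$. Then $\langle G(\pi x/\lambda),\pi h\rangle=O(\epsilon)$, so
$$\langle F'(x)h,h\rangle\ge\epsilon-O(\epsilon^2)\ge\epsilon/2 .$$
By Lemma 1, $F$ is strongly pseudomonotone on $D$.

(iii) In (ii), choose $a\in\ker\pi$ outside $C$. We have $F(a)=0$, and a strongly pseudomonotone operator has at most one zero in $D$. ■

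Theorems 1 and 3, the latter with $t_k=\bar t/(k+1)$, give the classification announced in the introduction.

**COROLLARY 1** *Let $C$ be bounded. The following statements are equivalent:*

- *(i) for every weakly continuous pseudomonotone $F$, every run of the LP-based method under the vanishing rule satisfies $\phi(x^k)\to0$;*
- *(ii) $\dim C\le2$.*

*If $X$ is a Hilbert space, the equivalence also holds when (i) is stated for Lipschitz strongly pseudomonotone operators.*

**Remark.** In finite dimension, the problems of Theorem 3 admit no $C^1$ merit function at all that satisfies (3) along the LP-based directions. Such a function $\psi\ge0$, vanishing exactly on $S$, would satisfy $\psi(x^{k+1})\le(1-t_k)\psi(x^k)+o(t_k)$. It would therefore tend to zero under the vanishing rule. Note also that Fukushima's points satisfy the last inequality in (13) as soon as $\alpha\ge(\operatorname{diam}C)^2/2\bar t$. That method thus fails on the same problems for all large $\alpha$.

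### 3.2. Fukushima's method in Banach spaces

Let $X$ be smooth and strictly convex, and take $C=X$, so that (1) becomes the equation $F(x)=0$. For $u\in X^*\setminus\{0\}$, let $y(u)$ be the unique unit vector with $\langle u,y(u)\rangle=\|u\|$. Fukushima's iteration is
$$x^{k+1}=x^k+\alpha t_k\|F(x^k)\|\,y(-F(x^k)), \tag{14}$$
with $x^{k+1}=x^k$ if $F(x^k)=0$.

We use Kakutani's theorem [12]: a real Banach space of dimension at least three, in which every two-dimensional subspace is the range of a projection of norm one, is a Hilbert space. Here "Hilbert space" means that the given norm comes from an inner product. Part (i) below is classical (see [5]) and is included for comparison.

**THEOREM 4** *Let $X$ be reflexive, smooth and strictly convex, of dimension at least three.*

- *(i) Suppose that $X$ is a Hilbert space, and that $F$ is pseudo-cocoercive with modulus $\beta$ and has a zero. Then $F(x^k)\to0$ for every $x^0$ and every constant stepsize $t$ with $0<\alpha t<2\beta$.*
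- *(ii) Suppose that $X$ is not a Hilbert space. Then there are a Lipschitz, $C^\infty$, pseudo-cocoercive operator $F$ with $F(0)=0$, a nonempty open set $U$ and $\bar t>0$ such that $\inf_k\|F(x^k)\|>0$ whenever $x^0\in U$ and $0\le\alpha t_k\le\bar t$ for all $k$. If $\dim X=3$, this operator is strongly pseudomonotone.*

**Proof:** (i) If $F(x^*)=0$, then
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\alpha t(2\beta-\alpha t)\|F(x^k)\|^2 .$$

(ii) Let $E$ be a two-dimensional subspace of $X^*$. Suppose that the vectors $y(u)$, $u\in E\setminus\{0\}$, span a two-dimensional subspace $W$. No nonzero element of $E$ vanishes on $W$, so there is a projection $P$ of $X^*$ onto $E$ along $W^\perp$. When $Pv\ne0$,
$$\|Pv\|=\langle Pv,y(Pv)\rangle=\langle v,y(Pv)\rangle\le\|v\| .$$
Since $X^*$ is not a Hilbert space, Kakutani's theorem provides a subspace $E$ for which the vectors $y(u)$ span at least three dimensions.

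By smoothness, two independent functionals have independent images under $y$. Cover the unit circle of $E$ by overlapping arcs of diameter less than $1$. If the image of each arc spanned only a plane, all these planes would coincide. Some arc therefore contains functionals $u^-,u^0,u^+$, in this order, whose images $y^-,y^0,y^+$ are independent. Moreover
$$0<1-\|u^+-u^-\|\le\langle u^\pm,y^\mp\rangle<1 .$$

Choose $v\in X^*$ that vanishes at $y^\pm$ but not at $y^0$, and set $\pi=(u^-,u^+,v):X\to\mathbb R^3$. The vectors $\pi y^-,\pi y^0,\pi y^+$ are independent. The three functionals factor through $\pi$, and form a twisted triple for the image $K$ of the unit ball.

Take $G$ and $\Omega$ from Theorem 2, and put $F=\pi^*G\pi$ and $U=\pi^{-1}(\Omega)$. As before, $F$ is pseudo-cocoercive, and it is strongly pseudomonotone if $\pi$ is invertible. By (14), the points $\xi^k=\pi x^k$ satisfy (8) for small $\bar t$, with $\lambda=0$ and
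$$s_k=\alpha t_k\|F(x^k)\|=O(\bar t\,|\xi^k|).$$
Hence $|\xi^k|\ge c_0$. Since $G$ is strongly pseudomonotone and $G(0)=0$, $|G(\xi^k)|$ is bounded away from zero. So is $\|F(x^k)\|$, because $\pi^*$ is injective. ■

Part (ii) applies, for instance, to all spaces $\ell_q$ and $L_q$ of dimension at least three with $1<q<\infty$, $q\ne2$.

### 3.3. Affine problems

The counterexamples above are necessarily nonlinear in the case of the LP-based method, as we now show. Let $F(x)=Ax+q$, with $A:X\to X^*$ bounded and linear. Put $E=\operatorname{span}(C-C)$ and
$$b(h,k)=\tfrac12\big(\langle Ah,k\rangle+\langle Ak,h\rangle\big).$$

Affine pseudomonotone maps on $\mathbb R^n$ were characterized by Crouzeix and Schaible [4], and the fact that $b$ has at most one negative square is theirs. Scalar factors are known to arise in two special cases: pseudoconvex quadratic functions can be convexified [15], and maps $F$ on $\mathbb R^n$ for which both $F$ and $-F$ are pseudomonotone are positive multiples of skew affine maps [3]. The next theorem provides a factor for every affine pseudomonotone operator.

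**THEOREM 5** *Let $F$ be affine and pseudomonotone, but not monotone, on $C$. There are $\nu\in(0,2]$ and a continuous affine function $m$, nonnegative and nonconstant on $C$, such that*
$$m(x)\,b(h,h)\ge\nu\,\langle m',h\rangle\langle F(x),h\rangle\qquad\forall x\in C,\ h\in E. \tag{15}$$
*Consequently $m^{-\nu}F$ is monotone on $\{x\in C:m(x)>0\}$.*

**Proof:** Fix $e\in E$ with $b(e,e)=-1$. Suppose first that $E$ is finite-dimensional. At a point $x$ of the relative interior of $C$, pseudomonotonicity gives
$$h\in E,\quad\langle F(x),h\rangle=0\quad\Rightarrow\quad b(h,h)\ge0. \tag{16}$$
Thus $b$ has exactly one negative square on $E$.

If $k$ is in the kernel of $b$, applying (16) to the vectors $e+tk$ shows that $\langle F(x),k\rangle=0$. As $x$ ranges over a relatively open set, we get $\langle Ah,k\rangle=0$, and then $\langle Ak,h\rangle=0$, for all $h\in E$. We may therefore factor out the kernel and assume that $b$ is nondegenerate.

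Write $\langle Ah,k\rangle=b(h,k+Bk)$, where $B$ is skew with respect to $b$. The maps $e^{tB}$ preserve the closed, pointed, solid convex cone
$$\Gamma=\{v:b(v,v)\le0,\ b(v,e)\le0\}.$$
So does $(s-B)^{-1}=\int_0^\infty e^{-st}e^{tB}dt$ for large $s$. By the Perron-Frobenius theorem for cones [2], its spectral radius is an eigenvalue, with an eigenvector $v\in\Gamma$. Then $Bv=\kappa v$ for some real $\kappa$. The spectrum of $B$ is symmetric about $0$, so the maximality of $1/(s-\kappa)$ forces $\kappa\ge0$.

Normalize $v$ by $|b(v,e)|=1$, and set
$$m(x)=\frac{\langle F(x),v\rangle}{1+\kappa},\qquad\nu=\frac2{1+\kappa},\qquad\text{so that}\quad m'=b(\cdot,v).$$
By (16), $\langle F(x),k\rangle$ has a constant sign as $x$ and $k$ range over the relative interiors of $C$ and $\Gamma$. Replacing $v$ by $-v$ if necessary, we have $m\ge0$ on $C$. Being nonconstant, $m$ is positive on the relative interior.

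At such a point $x$, apply (16) to $h-tv$, with $t=\langle F(x),h\rangle/\langle F(x),v\rangle$. Since $b(v,v)\le0$, we obtain $b(h,h)\ge2t\,b(h,v)$. This is (15), and it extends to $C$ by continuity.

The form $b$ is nonnegative on the $b$-orthogonal complement of $e$. The Cauchy-Schwarz inequality there, and (15) with $h=e$, give
$$|\langle m',h\rangle|\le|b(h,e)|+\big(b(h,h)+b(h,e)^2\big)^{1/2},\qquad m(x)\le\nu\,|\langle F(x),e\rangle|. \tag{17}$$

In general, apply the above to the convex hulls of the finite subsets of $C$ whose direction space contains $e$. Extend each $m'$ to $X$ by the Hahn-Banach theorem. By (17), the resulting net of pairs $(m,\nu)$ has a weak\* cluster point. It satisfies $m\ge0$ on $C$, (15), (17) and $|\langle m',e\rangle|=1$. Thus $m$ is nonconstant on $C$, and $\nu>0$ by (17).

Finally, (15) says that the derivative of $m^{-\nu}F$ is positive semidefinite on $E$ where $m>0$. ■

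Where $m>0$, the function $\psi=\phi/m^\nu$ is the gap function of a monotone operator with the same mapping $Y$. It is therefore the appropriate merit function for (3). The proof of the next result mainly concerns the face of $C$ on which $m$ vanishes.

**COROLLARY 2** *Let $C$ be bounded, and let $F(x)=Ax+q$ be pseudomonotone on $C$, with $A$ compact. Then the LP-based method under the vanishing rule satisfies $\phi(x^k)\to0$.*

**Proof:** We apply Lemma 2. If $F$ is monotone, take $m=1$. In all cases, the envelope rule and the monotonicity of $m^{-\nu}F$ give $\dot\psi\le-\psi$ along a trajectory, as long as $m>0$. This settles the monotone case, since $\psi$ is then bounded. In the other case we need two facts.

(A) *There are $c,L>0$ such that $m(y)-m(x)\ge c$ whenever $y\in Y(x)$, $m(x)<c$ and $\phi(x)>Lm(x)$.*

Fix $\hat y\in C$ with $m(\hat y)=8c>0$, and put $h=y-x-(\hat y-x)/2$. Then $\langle F(x),h\rangle\le-\phi(x)/2$. If $m(y)\le2c$, then $\langle m',h\rangle\le-2c$, and (15) gives $m(x)b(h,h)\ge\nu c\,\phi(x)$. As $h$ is bounded, this is impossible for large $L$.

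(B) *If $\nu\ge1$, $s\in S$ and $m(s)=0$, then $\psi(x)=\langle f,x-s\rangle$ for some $f\in X^*$.*

Inequality (15) at $s$ shows that $F(s)$ is a nonpositive multiple of $m'$ on $E$. Since $s\in S$, the multiple is zero. Let $x\in C$ with $m(x)>0$, and let $h=x-s$. Pseudomonotonicity gives $b(h,h)\ge0$, while (15) gives $(1-\nu)b(h,h)\ge0$. If $\nu>1$, then $b$ vanishes on $C-s$, hence on $E$, which is false. So $\nu=1$.

The nonnegative quadratic form $k\mapsto m(x)b(k,k)-\langle m',k\rangle\langle Ah,k\rangle$ then vanishes at $k=h$. Polarization yields
$$m(x)\langle Ak,h\rangle=\langle m',k\rangle\,b(h,h)\qquad\forall k\in E .$$
The vectors $h$ span $E$. Hence $Ak$ vanishes on $E$ whenever $k\in E\cap\ker m'$, and $F(x)=m(x)f$ on $E$ for some $f\in X^*$. By pseudomonotonicity, $s$ minimizes $f$ over $C$. This proves (B).

Suppose now that a trajectory has $\phi(x(0))>0$. By (A), we may shift time slightly so that $m(x(0))>0$ as well. Let $(-T,0]$ be the maximal interval on which $m>0$. On it,
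$$\phi(x(t))\ge e^{|t|}\,\psi(x(0))\,m(x(t))^\nu. \tag{18}$$
Thus $m\to0$ as $t\downarrow-T$, whether $T$ is finite or not.

If $\nu<1$, then $\phi/m\to\infty$ by (18). If $\nu\ge1$, then (B) and (18) show that no weak cluster point of $x(t)$, as $t\downarrow-T$, lies in $S$. So $\liminf\phi>0$, and again $\phi/m\to\infty$. By (A), $\dot m\ge c$ near $-T$. Hence $T$ is finite, and $m(x(t))\ge c(t+T)$ near $-T$.

We have $\phi(x(-T))>0$. This was just shown for $\nu\ge1$. For $\nu<1$ it follows from (18), because $\phi(x(t))$ is Lipschitz in $t$. Therefore (A) applies on both sides of $-T$, and $m$ is negative just before $-T$. This contradiction completes the proof. ■

## References

1. Benaïm, M., Hofbauer, J. and Sorin, S., "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, pp. 328–348, 2005.
2. Berman, A. and Plemmons, R. J., *Nonnegative Matrices in the Mathematical Sciences*, SIAM: Philadelphia, 1994, Chapter 1.
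3. Bianchi, M., Hadjisavvas, N. and Schaible, S., "On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone," *Journal of Convex Analysis*, vol. 10, pp. 149–168, 2003.
4. Crouzeix, J.-P. and Schaible, S., "Generalized monotone affine maps," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, pp. 992–997, 1996.
5. El Farouq, N., "Pseudomonotone variational inequalities: convergence of the auxiliary problem method," *Journal of Optimization Theory and Applications*, vol. 111, pp. 305–326, 2001.
6. Fukushima, M., "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.
7. Hadikhanloo, S., Laraki, R., Mertikopoulos, P. and Sorin, S., "Learning in nonatomic games, Part I: finite action spaces and population games," *Journal of Dynamics and Games*, doi:10.3934/jdg.2022018, 2022.
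8. Hammond, J. H., *Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms*, Ph.D. thesis, MIT, 1984.
9. Harks, T., "Last-iterate convergence of Frank-Wolfe for nonlinear variational inequalities on polytopes," arXiv:2610.17127, 2026.
10. Hofbauer, J. and Sandholm, W. H., "Stable games and their dynamics," *Journal of Economic Theory*, vol. 144, pp. 1665–1693, 2009.
11. Hough, M., "Convergence of the Frank-Wolfe algorithm for monotone variational inequalities," arXiv:2603.12104, 2026.
12. Kakutani, S., "Some characterizations of Euclidean space," *Japanese Journal of Mathematics*, vol. 16, pp. 93–97, 1939.
13. Karamardian, S., Schaible, S. and Crouzeix, J.-P., "Characterizations of generalized monotone maps," *Journal of Optimization Theory and Applications*, vol. 76, pp. 399–413, 1993.
14. Kha, P. T. and Khanh, P. D., "Variational inequalities governed by strongly pseudomonotone operators," arXiv:1807.11292, 2018.
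15. Schaible, S., "Quasiconvex, pseudoconvex, and strictly pseudoconvex quadratic functions," *Journal of Optimization Theory and Applications*, vol. 35, pp. 303–338, 1981.
16. Zhu, D. L. and Marcotte, P., "Convergence properties of feasible descent methods for solving variational inequalities in Banach spaces," *Computational Optimization and Applications*, vol. 10, pp. 35–49, 1998.
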